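# Freezing a swarm in finite time: the critical cooling rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The swarm gradient dynamics of Bolte, Miclo and Villeneuve replace the Boltzmann entropy of simulated annealing by a power-like entropy. They were shown to converge on the circle under slow polynomial cooling. We ask whether the temperature can instead be brought to zero in finite time. For a Morse function $U$ on a compact manifold of any dimension, and for the power entropy of any exponent $m\in(0,1)$, we prove that it can, and we find the exact speed limit. If the swarm starts hot and its temperature decreases linearly at rate $\kappa$, its typical particle ends almost surely at a global minimizer if and only if $\kappa\le\kappa^*$. The critical rate $\kappa^*>0$ is the extremal parameter of a stationary elliptic problem. As $m\to1$, it is governed by the critical depth of $\log(U-\min U)$.

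## 1 Introduction

Simulated annealing finds the global minimizers of a function $U$ only if it is cooled very slowly. A temperature that decreases faster than the inverse logarithm of time leaves some probability in the wrong wells [9, 11]. We show that this obstruction disappears for a nonlinear version of the method, which can be cooled to zero in finite time and still be exact.

**Swarm gradient dynamics.** Let $M$ be a compact Riemannian manifold with normalized volume $\ell$, and let $\varphi$ be convex. Bolte, Miclo and Villeneuve [5] consider the Monge–Kantorovich gradient flow of $\mathcal U_\beta[\rho]=\int(\beta U\rho+\varphi(\rho))\,d\ell$, with a varying inverse temperature $\beta_t$:

$$\partial_t\rho=\beta_t\operatorname{div}(\rho\nabla U)+\operatorname{div}(\rho\nabla\varphi'(\rho)).\tag{1}$$

The density $\rho_t$ is the law of a particle $X_t$ with generator

$$\alpha(\rho_t)\Delta-\beta_t\langle\nabla U,\nabla\,\cdot\,\rangle,\qquad \alpha(r)=\frac1r\int_0^r v\varphi''(v)\,dv.\tag{2}$$

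Their basic examples are

$$\varphi_m(r)=\frac{r^m-1-m(r-1)}{m(m-1)}$$

and the glued function $\varphi_{m,2}$, equal to $\varphi_m$ on $[0,1]$ and to $\varphi_2$ on $[1,\infty)$. Classical annealing is the limit $m=1$ of $\varphi_m$.

**Can a swarm be frozen in finite time?** When $m<1$, the noise is strongest where the swarm is sparse. A well that is being emptied therefore stays hot while the nominal temperature falls. This suggests trying *linear cooling* at rate $\kappa>0$:

$$\frac1{\beta_t}=\kappa\,(T-t),\qquad 0\le t<T=\frac1{\kappa\beta_0}.\tag{3}$$

For $\varphi=\varphi_m$ we prove that the particle freezes at a local minimizer at time $T$. Each non-global minimizer has its own critical rate, which is positive and finite. Above this rate it captures positive mass from every start. At or below this rate it captures none from a hot start (Theorem 1).

For small $\kappa$ we also obtain convergence rates, for both $\varphi_m$ and $\varphi_{m,2}$ (Theorem 2). Finally, we compute the exponential order of the critical rate as $m\to1$ (Theorem 3).

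**The key to convergence: stationary barriers.** We do not use a low-temperature functional inequality. Under (3), after a change of time, the noise intensity solves an autonomous parabolic equation. A well is emptied exactly when a stationary subsolution keeps the noise alive in it. Saddle points need a separate argument, because the noise may vanish exponentially fast near them. We exclude them by an approximate $L^1$ contraction between the swarm and a displaced copy of it.

**Related works.** Convergence is proved in [5] on the circle, for $\varphi_{m,2}$ with $m<1/2$ and $\beta_t\propto t^{(1-2m)/(6-3m)}$. Le and Miclo [14] treat finite sets, also with polynomial schedules. Huang and Malik [12] study another density-dependent noise at fixed temperature. Aubert [1], who records the extension of [5] to higher dimensions as open, follows [15] in obtaining arbitrary cooling speeds. This is done by adding a control field that transports the curve of equilibria. Here the dynamics is unchanged and uses only $\nabla U$ and its own density. Noise tuned to the value of $U-\min U$ is studied in [3, 7]; see Remark 3.

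Several of our tools are classical. The critical rate is defined in the manner of the principal eigenvalue in [4] and of the extremal parameter of Gelfand problems [6]. Lemma 3 adapts the local mass estimate of Herrero and Pierre [10]. We also use the relaxed limits of Barles and Perthame [2], Łojasiewicz's convergence argument, the path method of [11] and Stampacchia's truncations [17]. Saddle avoidance theorems such as Pemantle's [16] require lower bounds on the noise that are not available here.

## 2 Presentation of the problem

### 2.1 The dynamics and its two clocks

**Assumption (A).** The manifold $M$ is smooth, compact, connected, without boundary and of dimension $d\ge1$. The function $U$ is a smooth Morse function with at least one *trap*, that is, a local minimizer which is not global.

**Assumption (B).** We have $m\in(0,1)$. The initial density $\rho_0$ is smooth and positive. The schedule $\beta$ is smooth, positive and nondecreasing.

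Both assumptions hold throughout, and $\varphi=\varphi_m$ unless $\varphi_{m,2}$ is mentioned. Since (1) involves only $\nabla U$, we normalize $\min U=0$. Set

$$Z=\{U=0\},\qquad p=\frac1{1-m}>1,\qquad K=\|\Delta U\|_\infty .$$

Integrals are taken with respect to $\ell$, and $C$ denotes constants that may change from line to line. As $U$ is Morse, there are $\sigma,\delta>0$ such that, for every critical value $h$,

$$|\nabla U|^2\ge\sigma|U-h|\quad\text{on }\{|U-h|\le3\delta\}.\tag{4}$$

In particular, $(0,3\delta]$ contains no critical value.

Besides $t$ we use the *descent time* $s=\int_0^t\beta$, in which the drift is $-\nabla U$. The subscript $t$ or $s$ indicates the clock, and a dot always means $d/dt$. Linear cooling reads $\dot\beta=\kappa\beta^2$, or $\beta=\beta_0e^{\kappa s}$ for $s\in[0,\infty)$.

The maximum principle gives

$$e^{-Ks}\min\rho_0\le\rho_s\le e^{Ks}\max\rho_0.\tag{5}$$

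Thus (1) is uniformly parabolic on compact time intervals. By the classical theory [13], it has a unique smooth positive solution, which depends continuously on the schedule on such intervals. The diffusion $X$ with generator (2) and initial law $\rho_0$ is then well defined and has law $\rho_t$. For $\varphi_{m,2}$, the same theory gives a positive solution for which $\varphi'(\rho)$ is $C^1$ in time and $C^2$ in space.

### 2.2 Pressure and barriers

For either choice of $\varphi$, define the *pressure* $q=(p-\varphi'(\rho))/\beta$. Then $\partial_s\rho=\operatorname{div}(\rho\nabla(U-q))$, so that

$$\partial_sq=\frac{\rho\varphi''(\rho)}{\beta}\,\Delta(q-U)+\langle\nabla q,\nabla(U-q)\rangle-\frac{\dot\beta}{\beta^2}\,q.\tag{6}$$

The function $y=\beta(q-U)$ solves $\partial_ty=\rho\varphi''(\rho)\Delta y-\beta\langle\nabla q,\nabla y\rangle-\dot\beta U$. By the maximum principle,

$$\min y_0-\beta_t\max U\le\beta_t(q_t-U)\le\max y_0.\tag{7}$$

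For $\varphi_m$ we have $q=p\rho^{m-1}/\beta>0$, that is, $\rho=(p/\beta)^pq^{-p}$. Equation (6) becomes

$$\partial_sq=F[q]-\frac{\dot\beta}{\beta^2}\,q,\qquad F[q]:=\frac qp\,\Delta(q-U)+\langle\nabla q,\nabla(U-q)\rangle.\tag{8}$$

Under linear cooling this equation is autonomous.

For $\kappa>0$, a *$\kappa$-barrier* is an upper semicontinuous function $w:M\to[0,\infty)$ satisfying $F[w]\ge\kappa w$ in the viscosity sense. This means that

$$F[\psi](x)\ge\kappa\psi(x)\quad\text{whenever }\psi\in C^2(M),\ \psi\ge w,\ \psi(x)=w(x)>0.$$

The *critical rates* are

$$\kappa(z)=\sup\{\kappa:\ \text{some $\kappa$-barrier $w$ has $w^{-p}$ integrable near $z$}\},\qquad \kappa^*=\min_{z\text{ trap}}\kappa(z).$$

They depend only on $M$, $U$ and $m$.

We call the start $(\rho_0,\beta_0)$ *hot* if $q_0\ge U$, that is,

$$(1-m)\,\beta_0\,U\rho_0^{1-m}\le1\quad\text{on }M.$$

Every $\rho_0$ gives a hot start when $\beta_0$ is small. For the uniform law, the condition is $1/\beta_0\ge(1-m)(\max U-\min U)$.

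## 3 A critical cooling rate

### 3.1 Main theorem

**Theorem 1 (Sharp threshold for each trap).** *Every trap $z$ satisfies*

$$0<\kappa(z)\le(1-m)\max_M(-\Delta U).$$

*Under linear cooling at rate $\kappa$:*

1. *$X_t$ converges almost surely, as $t\to T$, to a local minimizer $X_T$ of $U$;*
2. *if $\kappa>\kappa(z)$, then $\mathbb P(X_T=z)>0$ for every start;*
3. *if $\kappa\le\kappa(z)$, then $\mathbb P(X_T=z)=0$ for every hot start.*

**Corollary 1 (Exact global minimization in finite time).** *Under linear cooling from a hot start, $X_T$ is almost surely a global minimizer if and only if $\kappa\le\kappa^*$.*

**Remark 1 (Meaning of finite time).** The time $T$ is measured with the clock of [5], in which the drift blows up. In descent time, the corollary says that geometric cooling $\beta=\beta_0e^{\kappa s}$ succeeds exactly up to the exponent $\kappa^*$. All our statements concern the mean-field dynamics. We make no claim about finite particle systems.

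### 3.2 Some estimates

**Lemma 1 (Barriers bound the density).** *Let $w$ be a $\kappa$-barrier. If the start is hot and $\dot\beta\le\kappa\beta^2$, then $q\ge w$ at all times. Equivalently, $\rho\le(p/\beta)^pw^{-p}$.*

*Proof.* First, $w\le U$. Otherwise $\psi=U+\max(w-U)$ would touch $w$ from above at a point where $w>0$, although $F[\psi]=0$. Hence $q_0\ge w$.

Fix $S>0$ and $\Lambda>\sup_{[0,S]\times M}|\Delta(q-U)|/p$. Suppose that $e^{-\Lambda s}(w-q_s)$ has a positive maximum $c$ on $[0,S]\times M$. It is attained at some $(s_0,x_0)$ with $s_0>0$. Put $\varepsilon=ce^{\Lambda s_0}$. Then $q_{s_0}+\varepsilon$ touches $w$ from above at $x_0$, so at this point

$$\partial_sq\ge F[q]-\kappa q\ge\kappa\varepsilon-\frac\varepsilon p\Delta(q-U)>-\Lambda\varepsilon.$$

But $q_s(x_0)+ce^{\Lambda s}$ is minimal on $[0,s_0]$ at $s_0$. This gives $\partial_sq\le-\Lambda\varepsilon$, a contradiction. ∎

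**Existence of barriers.** Set

$$V=U-\delta,\qquad a(v)=\max(v/p,-v),\qquad \mathcal L=a(V)\Delta-\langle\nabla V,\nabla\,\cdot\,\rangle.$$

The values of $a$ at negative arguments will matter only for $\varphi_{m,2}$.

**Lemma 2 (A Lyapunov function).** *There is a nonnegative $G\in C^2(M)$ such that $\mathcal LG+V<0$ on $M$.*

*Proof.* The set $D=\{V>0\}$ has smooth boundary. Let $f$ solve $\Delta f=-1$ in $D$ with $f=0$ on $\partial D$, and extend it by zero. Then $f>0$ in $D$. By Hopf's lemma, $\nabla f$ is a positive multiple of $\nabla V$ on $\partial D$.

Fix $\nu\in(1,p)$ and put $G_0=\int_0^fr^\nu e^{-kr}dr$, with $k>0$ to be chosen. Since $\nu>1$, we have $G_0\in C^2(M)$ and $\mathcal LG_0=0$ outside $D$. In $D$,

$$\mathcal LG_0=f^\nu e^{-kf}\Big[\frac{\nu V}{pf}|\nabla f|^2-\langle\nabla V,\nabla f\rangle-\frac Vp\big(1+k|\nabla f|^2\big)\Big].$$

At $\partial D$, the sum of the first two terms in the bracket tends to $(\nu/p-1)|\nabla V||\nabla f|<0$. The bracket is therefore negative on a collar $\{0<V<\eta\}$ that does not depend on $k$. On $\{V\ge\eta\}$ it is at most $C|\nabla f|-\frac\eta p(1+k|\nabla f|^2)$, which is negative for large $k$. Thus $\mathcal LG_0<0$ in $D$.

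Choose $\theta>0$ with $\theta K<1$. On $\{V\le0\}$,

$$\mathcal L(\theta U)+V=-|V|(1-\theta\Delta U)-\theta|\nabla U|^2<0.$$

The left side stays negative on a neighbourhood of this set. Hence $G=\theta U+NG_0$ works for large $N$. ∎

Put $w_\kappa=V-\kappa G$. The quantity

$$\frac1\kappa\Big(a(w_\kappa)\Delta(w_\kappa-U)+\langle\nabla w_\kappa,\nabla(U-w_\kappa)\rangle-\kappa w_\kappa\Big)\tag{9}$$

equals $-a(w_\kappa)\Delta G+\langle\nabla w_\kappa,\nabla G\rangle-w_\kappa$. It converges uniformly to $-(\mathcal LG+V)$ as $\kappa\to0$. So there are $c_1,\kappa_1>0$ such that, for $\kappa\le\kappa_1$, the quantity (9) is at least $c_1$ on $M$ and

$$w_\kappa\ge\delta/2\quad\text{on }\{U\ge2\delta\}.\tag{10}$$

In particular, $\max(w_\kappa,0)$ is a $\kappa$-barrier that is positive near every trap.

**The mass of a well.** The next lemma shows that a well which is empty at time $T$ must have been nearly empty before.

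**Lemma 3 (Emptying takes time).** *Let $h$ be a regular value of $U$, let $A$ be a component of $\{U<h\}$, and put $\chi=(h-U)^3\mathbf 1_A$. Under linear cooling, if $\int\chi\rho_t\to0$ as $t\to T$, then*

$$\int\chi\rho_t\le C_A(T-t)^p\quad\text{for all }t<T,\tag{11}$$

*where $C_A$ depends neither on $\kappa$ nor on the start. In particular, $\int\chi q^{-p}$ is bounded in time.*

*Proof.* The function $\chi$ is $C^2$ and satisfies $\langle\nabla U,\nabla\chi\rangle\le0$. In $A$,

$$\Delta\chi=3(h-U)\big(2|\nabla U|^2-(h-U)\Delta U\big),$$

which is nonnegative near $\partial A$. Hence $\Delta\chi\ge-C\chi$. By (1) and Hölder's inequality,

$$\frac d{dt}\int\chi\rho\ge\frac1m\int\rho^m\Delta\chi\ge-C\Big(\int\chi\rho\Big)^m.\tag{12}$$

The derivative of $(\int\chi\rho)^{1/p}$ is thus at least $-C$. Integrate between $t$ and $T$. ∎

**Remark 2 (On the hypotheses).** For fixed $\rho_0$ and $\kappa$, the time $T$ is small when $\beta_0$ is large, and (12) then shows that every well keeps some mass. Some condition on the start is therefore necessary. For $m=1$, inequality (12) is linear, so classical annealing cannot empty a well in finite time.

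### 3.3 A stochastic view: where particles freeze

In this subsection the cooling is linear, with any rate and any start. We use descent time.

**Proposition 1 (Freezing).** *There is a deterministic $\gamma\in(0,\kappa/2)$ such that, almost surely, $X_s$ converges to a critical point $X_T$ and $\operatorname{dist}(X_s,X_T)=O(e^{-2\gamma s})$.*

*Proof.* The diffusion coefficient $\alpha(\rho_s(X_s))/\beta$ has expectation $\int\rho^m/(m\beta)\le Ce^{-\kappa s}$. For smooth $f$, Itô's formula and Doob's inequality give

$$f(X_s)=f(X_0)-\int_0^s\langle\nabla U,\nabla f\rangle(X_r)\,dr+N^f_s,\qquad \mathbb E\sup_{r\ge s}|N^f_r-N^f_s|\le Ce^{-\kappa s/2}.$$

By the Borel–Cantelli lemma, $N^f_s$ converges almost surely, with error $O(e^{-\kappa s/4})$.

Take $f=U$. Then $\mathcal D(s)=\int_s^\infty|\nabla U|^2(X_r)\,dr$ is finite, $U(X_s)$ tends to a critical value $h$, and

$$U(X_s)-h=\mathcal D(s)+O(e^{-\kappa s/4}).$$

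By (4), $\mathcal D'\le-\sigma\mathcal D+O(e^{-\kappa s/4})$ for large $s$. Hence $\mathcal D(s)=O(e^{-4\gamma s})$ for any $\gamma>0$ with $4\gamma<\min(\sigma,\kappa/4)$. The Cauchy–Schwarz inequality on unit intervals yields $\int_s^\infty|\nabla U|(X_r)\,dr=O(e^{-2\gamma s})$. To conclude, let $f$ run through the coordinates of an embedding of $M$. ∎

**Proposition 2 (Saddle points are avoided).** *If the Hessian of $U$ at a critical point $z$ has an eigenvalue $-\lambda<0$, then $\mathbb P(X_T=z)=0$.*

*Proof.* We compare $\rho$ with a copy displaced in the unstable direction. The displacement is negligible at an early time, but it separates any cluster at $z$ from its copy at a late time $S$. We show that the $L^1$ distance cannot grow in this way.

Work in a chart centred at $z$, and let $\{|x|\le r_0\}$ contain no other critical point. By Proposition 1, as $s\to\infty$,

$$\rho_s(|x|\le e^{-\gamma s})\to\mathbb P(X_T=z),\qquad\rho_s(e^{-\gamma s}<|x|\le r_0)\to0.\tag{13}$$

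*Step 1: a priori bounds.* With $b=-\nabla U$ and $\Theta=\rho^{m-1}/\beta$, the equation is

$$\partial_s\rho+\operatorname{div}(\rho b)=\operatorname{div}(\Theta\nabla\rho).$$

Put $J(s)=1+\int\Theta|\nabla\rho|^2/\rho$. The entropy $\int\rho\log\rho$ is nonnegative and has derivative $1-J+\int\rho\Delta U$. Moreover $\int\Theta\rho\le1/\beta$, and (5) gives $1/\Theta\le Ce^{Ls}$ with $L=\kappa+K$. These facts and the Cauchy–Schwarz inequality give, for $S\ge1$,

$$\int_0^SJ\,ds\le CS,\qquad\int\Theta|\nabla\rho|\le Ce^{-\kappa s/2}J(s),\qquad\int|\nabla\rho|\le Ce^{Ls}J(s).\tag{14}$$

Fix $\theta\in(0,1/4)$ with $2L\theta<\lambda/4$, then $c=\gamma\theta/4$, then an integer $n\ge L/c$. For large $S$, set $\varepsilon=e^{-cS}$ and $B=\{|x|\le\varepsilon\}$. Constants below do not depend on $S$. For $s\in[\theta S,S]$ we have

$$e^{-\kappa s/2}\le e^{-\gamma s}\le\varepsilon^4,\qquad\varepsilon^ne^{Ls}\le1.\tag{15}$$

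*Step 2: a displacement almost transported by the drift.* Consider the finite-dimensional space of polynomial vector fields of degree at most $n$. For $Y$ in this space, let $\mathcal AY$ be the Taylor polynomial of order $n$ of $[b,Y]=DY\,b-Db\,Y$.

Since $b(0)=0$, the surjection $Y\mapsto Y(0)$ intertwines $\mathcal A$ with $-Db(0)$, which has the eigenvalue $-\lambda$. The generalized eigenspace of $\mathcal A$ for $-\lambda$ therefore contains a field $Y_*$ with $Y_*(0)\ne0$. It satisfies $\|e^{r\mathcal A}Y_*\|\le Ce^{-\lambda r/2}$ for $r\ge0$.

For $s\le S$, set $Y_s=\varepsilon^3e^{(S-s)\mathcal A}Y_*$. Then $\partial_sY_s+[b,Y_s]=O(\varepsilon^3|x|^{n+1})$. Let $\Psi_s$ be the time-one map of the field $Y_s$, and put $R=\partial_s\Psi_s+D\Psi_s\,b-b\circ\Psi_s$. On $B$,

$$\|\Psi_s-\mathrm{id}\|_{C^2}\le C\varepsilon^3e^{-\lambda(S-s)/2},\qquad|R|\le C\varepsilon^{n+4}.\tag{16}$$

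The first bound is immediate. For the second, let $\Psi^\tau_s$ be the flow of $Y_s$ at time $\tau\in[0,1]$, and let $R^\tau$ be the corresponding remainder. Then $R^0=0$ and

$$\partial_\tau R^\tau=DY_s(\Psi_s^\tau)R^\tau+(\partial_sY_s+[b,Y_s])(\Psi^\tau_s).$$

Since $|\Psi_s^\tau|\le2\varepsilon$ on $B$, Gronwall's lemma gives the bound.

*Step 3: the displaced swarm.* Put $\tilde\rho=\rho_s\circ\Psi_s$ and $\tilde\Theta=\Theta\circ\Psi_s$. The chain rule gives

$$\partial_s\tilde\rho+D\tilde\rho\,b=\Big(\frac{\Delta\rho^m}{m\beta}-\rho\operatorname{div}b\Big)\circ\Psi_s+(D\rho\circ\Psi_s)R.$$

Composition with $\Psi_s$ turns $\Delta$ into the Laplacian of the pulled-back metric. By (16), this metric is within $C\varepsilon^3$ of the original one in $C^1$. Hence, on $B$,

$$\partial_s\tilde\rho+\operatorname{div}(\tilde\rho b)=\operatorname{div}\big(\tilde\Theta(\mathrm{Id}+Q)\nabla\tilde\rho\big)+\mathcal E,$$

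where $|Q|\le C\varepsilon^3$ and $|\mathcal E|\le C\varepsilon^3(\tilde\rho+\tilde\Theta|\nabla\tilde\rho|)+C\varepsilon^{n+4}|\nabla\tilde\rho|$. By (14) and (15), $\int_B|\mathcal E|\le C\varepsilon^3J(s)$ on $[\theta S,S]$.

*Step 4: approximate contraction.* Choose a convex $C^2$ function $\eta$ with $\eta=0$ on $(0,1]$, $\eta'=1$ on $[1+\varepsilon^3,\infty)$ and $\eta''\le2\varepsilon^{-3}$. Put $r=\rho/\tilde\rho$ and $N=\tilde\rho\,\eta(r)$. Then

$$(\rho-2\tilde\rho)_+\le N\le(\rho-\tilde\rho)_+.$$

As a function of $(\rho,\tilde\rho)$, $N$ is homogeneous of degree one. Its partial derivatives $N_1=\eta'(r)$ and $N_2=\eta(r)-r\eta'(r)$ are bounded by $2$ in absolute value.

Let $\zeta$ equal $1$ for $|x|\le\varepsilon^2$, vanish outside $B$, and be affine in $\log|x|$ in between. Then $|\nabla\zeta|\le C\varepsilon^{-2}$ and $|\langle b,\nabla\zeta\rangle|\le C/S$. By homogeneity, the two transport terms combine into $\operatorname{div}(Nb)$, and

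$$\begin{aligned}\frac d{ds}\int\zeta N={}&\int N\langle b,\nabla\zeta\rangle+\int\zeta N_2\mathcal E-\int\big\langle\nabla\zeta,\,N_1\Theta\nabla\rho+N_2\tilde\Theta(\mathrm{Id}+Q)\nabla\tilde\rho\big\rangle\\&-\int\zeta\eta''(r)\,\tilde\Theta\,\big\langle\nabla r,\ r^{m-1}\tilde\rho\nabla r+\big((r^m-r)\mathrm{Id}-rQ\big)\nabla\tilde\rho\big\rangle.\end{aligned}$$

Where $\eta''\neq0$ we have $|r-1|\le\varepsilon^3$. By Young's inequality, the last term is at most $C\varepsilon^{-3}\varepsilon^6J$. By (14) and (15), the third term is at most $C\varepsilon^{-2}\varepsilon^4J$. Therefore, on $[\theta S,S]$,

$$\frac d{ds}\int\zeta N\le\frac CS\,\rho_s(\varepsilon^2\le|x|\le\varepsilon)+C\varepsilon^2J(s).$$

By (13)–(15), the integral of the right side over $[\theta S,S]$ tends to $0$ as $S\to\infty$.

*Step 5: conclusion.* By (14), there is $s_0\in[\theta S,2\theta S]$ with $J(s_0)\le C$. At time $s_0$, integration along the flow of $Y_{s_0}$ gives

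$$\int\zeta N\le\int_B|\rho-\rho\circ\Psi_{s_0}|\le Ce^{-\lambda(S-s_0)/2}\int|\nabla\rho|\le Ce^{(2L\theta-\lambda/4)S}\to0.$$

By Step 4, the value of $\int\zeta N$ at time $S$ also tends to $0$.

Let $B'=\{|x|\le\varepsilon^4\}$. On $B'$ we have $\Psi_S=\varepsilon^3Y_*(0)+O(\varepsilon^4)$, so $\Psi_S(B')\subset\{\varepsilon^4<|x|\le r_0\}$. By (13), at time $S$,

$$\int\zeta N\ge\int_{B'}(\rho-2\tilde\rho)\to\mathbb P(X_T=z).$$

This probability is therefore zero. ∎

### 3.4 Proof of Theorem 1 and its corollary

The barrier built after Lemma 2 gives $\kappa(z)\ge\kappa_1$. Testing a nonzero $\kappa$-barrier $w$ with the constant $\max w$ gives $\kappa\le\max(-\Delta U)/p$. Assertion 1 follows from Propositions 1 and 2.

Fix a trap $z$. Take $h$ slightly above $U(z)$, so that the component $A$ of $\{U<h\}$ containing $z$ has no other critical point. With $\chi$ as in Lemma 3,

$$\lim_{t\to T}\int\chi\rho_t=\chi(z)\,\mathbb P(X_T=z).$$

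*Assertion 2.* Suppose that $\mathbb P(X_T=z)=0$ for some start. We construct a barrier. By (7), $q$ is bounded, so

$$w(x)=\limsup_{s\to\infty,\ x'\to x}q_s(x')$$

is finite and upper semicontinuous. Since $w^{-p}\le\liminf_s q_s^{-p}$, Lemma 3 and Fatou's lemma show that $w^{-p}$ is integrable near $z$.

Let $\psi$ touch $w$ from above at $x$. After adding a function that vanishes to fourth order at $x$, we may assume that $x$ is the only contact point. Choose $s_j\to\infty$ and $x_j\to x$ with $q_{s_j}(x_j)\to w(x)$. Let $(s_j',x_j')$ maximize $q_s-\psi-(s-s_j)^2$ over $[s_j-1,s_j+1]\times M$. The definition of $w$ forces

$$s_j'-s_j\to0,\qquad x_j'\to x,\qquad q_{s_j'}(x_j')\to\psi(x).$$

At these points $\partial_sq\to0$, $\nabla q=\nabla\psi$ and $\Delta q\le\Delta\psi$. Passing to the limit in (8) gives $F[\psi](x)\ge\kappa\psi(x)$. Thus $w$ is a $\kappa$-barrier, and $\kappa\le\kappa(z)$.

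*Assertion 3.* If $\kappa<\kappa(z)$, Lemma 1 shows that a neighbourhood of $z$ has mass $O(\beta^{-p})$. Hence $\mathbb P(X_T=z)=0$, and (11) holds. Now keep the start and $t$ fixed, and let $\kappa\uparrow\kappa(z)$. Since $C_A$ does not depend on $\kappa$, inequality (11) persists at $\kappa=\kappa(z)$. Letting $t\to T$ settles the critical case.

The corollary follows because there are finitely many traps. ∎

## 4 Convergence rates and the Boltzmann limit

### 4.1 Main convergence rates

The next result includes the glued entropy used in [5]. For that entropy we prove finite-time convergence, but we do not identify the critical rate.

**Theorem 2 (Rates in every dimension).**

1. *Let $\varphi=\varphi_m$. There is $\kappa_0>0$ such that, for every hot start and every schedule with $\dot\beta\le\kappa_0\beta^2$,*
$$\int U\rho_t-\min U\le C/\beta_t.$$
2. *Let $\varphi=\varphi_{m,2}$. For every start there is $\kappa_0>0$ such that linear cooling at any rate $\kappa\le\kappa_0$ gives*
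$$\int U\rho_t-\min U\le C\,(T-t)^{2/(d+2)}.$$

Under linear cooling, both errors decay exponentially in descent time.

*Proof.* Put $E=\int U\rho$. By (1) and (4),

$$\frac{dE}{ds}\le-\sigma E+C\rho(U\ge2\delta)+\frac K\beta\int\rho\,\alpha(\rho).\tag{17}$$

For $\varphi_m$, take $\kappa_0=\min(\kappa_1,\sigma/2)$. Lemma 1 and (10) give $\rho(U\ge2\delta)\le C\beta^{-p}$, and $\int\rho\alpha(\rho)\le1/m$. Hence $\frac d{ds}(\beta E)\le-\frac\sigma2\beta E+C$, which proves assertion 1.

Now let $\varphi=\varphi_{m,2}$ and $\kappa\le\min(\kappa_1,\sigma/2)$.

*Low temperatures.* The coefficient in (6) is now

$$\rho\varphi''(\rho)/\beta=\max\big(q/p,\ (p+1)/\beta-q\big).$$

It differs from $a(q)$ by at most $(p+1)/\beta$. Using it in place of $a$ changes (9) by at most $(p+1)\|\Delta G\|_\infty/\beta$. So $w_\kappa$ is a strict subsolution of (6) for $\beta\ge\beta_1$, where $\beta_1>\beta_0$ does not depend on $\kappa$. A first contact between $q$ and a strict subsolution is impossible. Thus, if $q>w_\kappa$ at the time $t_1$ when $\beta=\beta_1$, then $q>w_\kappa$ afterwards.

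Let $\mu_\beta$ be the stationary density, for which $\varphi'(\mu_\beta)+\beta U$ is constant. Its pressure has the form $U-c_\beta$. Since $\varphi'(r)\le r-1$, we have $\mu_\beta\ge\beta(c_\beta-U)_+$. As $\mu_\beta$ has mass one, we can enlarge $\beta_1$ so that $c_{\beta_1}<\delta$. Then $U-c_{\beta_1}>V\ge w_\kappa$. To obtain $q_{t_1}>w_\kappa$ for small $\kappa$, it suffices to show that $\rho_{t_1}\to\mu_{\beta_1}$ uniformly as $\kappa\to0$.

*High temperatures.* On $[0,t_1]$, inequality (7) bounds $\varphi'(\rho)$ independently of $\kappa$. Hence $1/C\le\rho\le C$, and the same holds for $\mu=\mu_{\beta_t}$. The reduced cost $\mathcal I=\mathcal U_\beta[\rho]-\mathcal U_\beta[\mu]$ is therefore comparable to $\|\rho-\mu\|_2^2$. With $g=\varphi'(\rho)-\varphi'(\mu)$, differentiation gives, as in [5],

$$\dot{\mathcal I}=-\int|\nabla g|^2\rho+\dot\beta\int U(\rho-\mu).$$

Since $\rho-\mu$ has mean zero, the Poincaré inequality yields

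$$\|\rho-\mu\|_2^2\le C\int g(\rho-\mu)\le C\|\nabla g\|_2\|\rho-\mu\|_2.$$

Thus $\dot{\mathcal I}\le-\mathcal I/C+C\kappa$. As $\kappa\to0$ we have $t_1\to\infty$, so $\mathcal I(t_1)\to0$. The De Giorgi–Nash estimate [13] bounds $\rho_{t_1}$ in a Hölder space independently of $\kappa$, so the convergence is uniform.

For small $\kappa$ we therefore have $q>w_\kappa$ after $t_1$. By (10), $\rho(U\ge2\delta)\le C\beta^{-p}$.

*The dense part of the swarm.* Put $Y=\int\rho^2$ and $f=\rho^{3/2}$. Since $r\varphi''(r)\ge r$,

$$\dot Y\le K\beta Y-\tfrac89\|\nabla f\|_2^2.$$

The Cauchy–Schwarz inequality gives $\|f\|_1^2\le Y$ and $\|f\|_2^2\ge Y^2$. Nash's inequality

$$\|f\|_2^{2+4/d}\le C\big(\|\nabla f\|_2^2+\|f\|_2^2\big)\|f\|_1^{4/d}$$

then gives $\|\nabla f\|_2^2\ge Y^{2+2/d}/C$ when $Y$ is large. As $\beta$ is nondecreasing, it follows that $Y\le C\beta^{d/(d+2)}$.

Finally, $\rho\alpha(\rho)\le C(1+\rho^2)$, so (17) becomes $dE/ds\le-\sigma E+C\beta^{-2/(d+2)}$. Since $\kappa\le\sigma/2$, we obtain $E\le C\beta^{-2/(d+2)}$. ∎

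### 4.2 The critical rate and the landscape

Let $H(x)$ be the infimum, over continuous paths from $x$ to $Z$, of the maximum of $U$ along the path. Classical annealing is governed by the largest difference $H(z)-U(z)$ over traps [9]. For the swarm, a ratio takes its place.

**Theorem 3 (The Boltzmann limit).** *The critical rate $\kappa^*=\kappa^*_m$ satisfies*

$$\lim_{m\to1}(\kappa_m^*)^{1-m}=r^*:=\min_{z\text{ trap}}\frac{U(z)-\min U}{H(z)-\min U}\in(0,1).$$

*Proof.* In this proof, constants $C$ do not depend on $p$.

*Upper bound.* Cool at rate $\kappa=\kappa^*$ from a hot start, so that $X_T\in Z$ almost surely. Fix a trap $z$ and put $h=U(z)$. Choose a regular value $h'\in(h,H(z))$ and $\eta>0$ with $4\eta<h'-h$. The component $A$ of $\{U<h'\}$ containing $z$ does not meet $Z$, so Lemma 3 applies to it.

Let $\xi\in C_c^\infty(A)$ equal $1$ on $A\cap\{U\le h'-\eta\}$. Let $B\subset A$ be a ball around $z$ on which $U\le h+\eta$. Put $u=q^{-p}$ and $W=U-q$. Then

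$$\partial_su=\operatorname{div}(u\nabla W)+p\kappa u.$$

For $k\in\{\eta,2\eta,\dots\}$ with $k<h+3\eta$, define

$$f_k=(k-W)_+,\qquad\Gamma_k=\int_0^u(k-U+v^{-1/p})_+\,dv,\qquad c_k=(h+3\eta-k)^p.$$

We have $0\le\Gamma_k\le ku+u^m/m$, so $\int\xi^2\Gamma_k$ is bounded in time by Lemma 3. Moreover,

$$\frac d{ds}\int\xi^2\Gamma_k=p\kappa\int\xi^2f_ku+\int u\langle\nabla f_k,\nabla(\xi^2f_k)\rangle\ge p\kappa\int\xi^2f_ku-\int f_k^2|\nabla\xi|^2u.$$

By (7), $W\ge-\eta$ for large $s$, and then $f_k\le h+4\eta$. At each point of $B$, one of the values $k$ satisfies $k-2\eta\le W<k-\eta$. For this $k$ we have $q\le h+3\eta-k$, and so $c_kf_ku\ge\eta$.

Where $f_k\nabla\xi\ne0$ we have $q\ge h'-\eta-k$. There $c_ku\le\varrho^p$, with $\varrho=(h+3\eta)/(h'-\eta)$. Hence, for large $s$,

$$\frac d{ds}\sum_kc_k\int\xi^2\Gamma_k\ge p\kappa\eta\,\ell(B)-C\varrho^p.$$

The sum is bounded in time, so the right side cannot be positive. Thus $\limsup_{m\to1}(\kappa^*_m)^{1/p}\le\varrho$. Let $\eta\to0$, then $h'\to H(z)$, and minimize over $z$.

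*Lower bound.* Fix $0<r<r_1<r^*$ and put $\kappa=r^p$. For large $p$ we construct a $\kappa$-barrier that is positive outside $Z$.

If $H(x)>U(x)$, a lowest point of the component of $\{U<H(x)\}$ containing $x$ is a trap $z$ with $U(z)\le U(x)$ and $H(z)=H(x)$. After decreasing $\delta$, we therefore have

$$V(x)>r_1(H(x)-\delta)\quad\text{wherever }V(x)=U(x)-\delta>0.$$

Let $D=\{U>3\delta/2\}$ and $x\in\overline D$. Thicken an almost optimal path from $x$ to $Z$. This gives a ball $B_x$ around $x$ and a smooth connected open set $O_x\supset B_x$ that meets $\{U<\delta\}$, with $r_1\sup_{O_x}V\le\inf_{B_x}V$.

A function $f\in H_0^1(D)$, extended by zero, vanishes on a fixed open part of $O_x$. Hence $\int_{B_x}f^2\le C_x\int_{O_x}|\nabla f|^2$. Covering $\overline D$ by finitely many balls $B_x$ gives

$$\int_Df^2V^{-p}\le Cr_1^{-p}\int_D|\nabla f|^2V^{-p}.\tag{18}$$

Let $p\ge4/\delta$, and let $v\in C(\overline D)$ satisfy $0\le v\le1/p$. Then $V^{-p}\le(V-v)^{-p}\le e^{4/\delta}V^{-p}$ on $D$. Let $\omega$ be the probability density on $D$ proportional to $(V-v)^{-p}$. Its maximum is at most $C^p$ times its minimum. Recall also the Faber–Krahn inequality $\int f^2\le C\ell(f\ne0)^{2/d}\int|\nabla f|^2$ on $H_0^1(D)$. Together with (18), it shows that whenever $\omega(f\ne0)\le2^{-j}$,

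$$\int f^2\omega\le\Pi_j\int|\nabla f|^2\omega,\qquad\Pi_j=\min\big(Cr_1^{-p},\,C^p2^{-2j/d}\big).$$

Let $W\ge0$ be the solution in $H_0^1(D)$ of $-\operatorname{div}(\omega\nabla W)=p\kappa\omega$. Suppose that $k\ge0$ and $\omega(W>k)\le2^{-j}$. Testing the equation with $f=(W-k)_+$ gives

$$\Big(\int f\omega\Big)^2\le2^{-j}\Pi_j\int|\nabla f|^2\omega=2^{-j}\Pi_j\,p\kappa\int f\omega.$$

By Markov's inequality, $\omega(W>k+2p\kappa\Pi_j)\le2^{-j-1}$. Iterating from $k=0$ and $j=0$, we obtain, for large $p$,

$$W\le2p\kappa\sum_{j\ge0}\Pi_j\le Cp^2(r/r_1)^p\le1/p.$$

The map $v\mapsto W$ thus preserves the set $\{0\le v\le1/p\}\subset C(\overline D)$. It is compact by the global Hölder estimate [8, Chapter 8], and continuous by uniqueness of weak solutions. Schauder's theorem provides a fixed point $W$, which is smooth in $D$ by elliptic regularity. For $w_2=V-W$, its equation is exactly $F[w_2]=\kappa w_2$.

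Near $Z$ we use $w_1=U/2$. By (4), on $\{U\le3\delta\}$ and for large $p$,

$$F[w_1]=\tfrac14\big(|\nabla U|^2-U\Delta U/p\big)\ge\tfrac12(\sigma-K/p)\,w_1\ge\kappa w_1.$$

In $D$ we have $w_2<w_1$ where $U<2\delta$, and $w_2>w_1$ where $U\ge3\delta$. Let $w=w_1$ outside $D$ and $w=\max(w_1,w_2)$ in $D$. This function is continuous. A test function touching $w$ from above also touches $w_1$ or $w_2$, at a point where that function satisfies the required inequality. Hence $w$ is a $\kappa$-barrier with $w\ge U/2$, and $\kappa_m^*\ge r^p$. Let $r\uparrow r^*$. ∎

**Remark 3 (The swarm learns the minimal value).** The number $-\log r^*$ is the critical depth of $\log(U-\min U)$. The last barrier explains why this logarithm appears. In descent time, the diffusion coefficient of the particle is $q/(p-1)$. For large $p$, $\kappa\le r^p$ and a hot start, Lemma 1 and (7) give

$$\tfrac12(U-\min U)\le q\le U-\min U+O(1/\beta).$$

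The noise intensity is thus comparable to $U-\min U$, up to a vanishing term. The "fraudulent" algorithms of [3] use such a noise and must be given $\min U$ in advance. The swarm produces it without this information.
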